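\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\Loss}{Loss}
\newcommand{\K}{\mathcal{K}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{Question}{\trivlist\item[]\itshape}{\endtrivlist}

\title{Short proofs that the log loss function is fundamental}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk showed that a prediction algorithm that is optimal on a data sequence under log loss
  stays optimal under every computable proper mixable loss function,
  and he determined which smooth loss functions share this property of log loss.
  This note proves both results without the geometry of prediction sets.
  The first holds because the randomness deficiency under a proper loss function
  is itself a supermartingale.
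  For the second, we subtract a multiple of the log loss function
  and observe that what is left is proper.
\end{abstract}

\section{Introduction}

Probabilistic predictions are usually scored by the log, Brier, or spherical loss function,
and it is natural to ask which of them is the hardest to satisfy.
Vovk \cite{V15} answered this question in terms of predictive complexity.
He proved that optimality under log loss implies optimality
under all computable proper mixable loss functions (Theorem~\ref{thm:main} below).
He also gave a criterion for a smooth loss function to have the same property
(Theorem~\ref{thm:criterion}), which the Brier and spherical loss functions fail.

The proofs in \cite{V15} are geometric.
The first fits a translate of the scaled log loss curve under the curve of the given loss function.
It relies on a tangency property, proved by Chernov and Vovk (\cite{CV}, Lemma~2),
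that combines propriety with mixability.
The second goes through signed curvature and an intermediate criterion involving second derivatives,
and it needs a passage from a local comparison of curvatures to a global comparison of curves.
That geometry is developed at length by Cabrera Pacheco and Williamson \cite{CW}.

Neither theorem needs these steps.
We obtain Theorem~\ref{thm:main} by applying the definition of propriety once.
Theorem~\ref{thm:criterion} then takes first derivatives,
the intermediate value theorem, and a single counterexample.
We also recover Vovk's linear inequalities between randomness deficiencies,
with the same coefficients.

The tools are familiar ones.
Supermartingales were applied to proper mixable loss functions in \cite{CKZV,CV};
there the supermartingale is the exponential of the regret, whereas we use the regret itself.
A remark that is not typeset in the arXiv source of \cite{V15}
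mentions a supermartingale that has to be bounded below,
so Vovk may well have known this route, and no priority is claimed for the observation.
Our decomposition of a loss function is an analytic counterpart
of the ``sliding freely'' condition of \cite{CW};
a related comparison with log loss appears in \cite{ERW}.
Other debts are recorded where they arise.

\section{Loss Functions}

The setting is that of \cite{V15}.
Labels are $y\in\{0,1\}$ and predictions are $p\in[0,1]$.
A \emph{loss function} $\lambda$ is a pair of functions $\lambda_0,\lambda_1:[0,1]\to[0,\infty]$,
finite on $(0,1)$, with $\lambda_0$ increasing, $\lambda_1$ decreasing,
and $\lambda_0(0)=\lambda_1(1)=0$.
We write $\lambda(p)$ for the function $y\mapsto\lambda_y(p)$
and set $\Expect_p f:=(1-p)f(0)+pf(1)$, with $0\cdot\infty:=0$ throughout.

We call $\lambda$ \emph{proper} if
\begin{equation}\label{eq:proper}
  \Expect_p\lambda(p)\le\Expect_p\lambda(q)
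  \qquad\text{for all $p,q$.}
\end{equation}
It is \emph{$\eta$-mixable}, where $\eta>0$,
if for all $p,q,\epsilon\in[0,1]$ there is $r\in[0,1]$ such that
\begin{equation}\label{eq:mixable}
  e^{-\eta\lambda_y(r)}
  \ge
  (1-\epsilon)e^{-\eta\lambda_y(p)}+\epsilon e^{-\eta\lambda_y(q)},
  \qquad y=0,1.
\end{equation}
A \emph{CPM} loss function is one that is computable, proper, and $\eta$-mixable for some $\eta$.
It is \emph{CPMS} if it is also smooth,
meaning that $\lambda_0\in C^\infty[0,1)$, $\lambda_1\in C^\infty(0,1]$,
and $\lambda_0'$ and $\lambda_1'$ have no common zero in $(0,1)$.

\subsection*{Examples}

The letter $\ell$ is reserved for the \emph{log loss function},
\[
  \ell_0(p):=-\ln(1-p),\qquad \ell_1(p):=-\ln p.
\]
It is CPMS, as are the \emph{Brier loss function} $(y-p)^2$
and the \emph{spherical loss function} $1-|1-y-p|/\sqrt{p^2+(1-p)^2}$.

\section{Sequential Predictions}

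Let $\mathbf{X}$ be a finite set of objects, let $\mathbf{Z}:=\mathbf{X}\times\{0,1\}$,
and let $\Box\in\mathbf{Z}^*$ be the empty sequence.
By a \emph{prediction algorithm} we mean a computable map $F:\mathbf{Z}^*\times\mathbf{X}\to[0,1]$.
Its cumulative loss is given by $\Loss_F^\lambda(\Box):=0$ and
\[
  \Loss_F^\lambda(\sigma,x,y):=\Loss_F^\lambda(\sigma)+\lambda_y(F(\sigma,x)).
\]
For computable $\lambda$, the function $\Loss_F^\lambda:\mathbf{Z}^*\to[0,\infty]$
is both upper and lower semicomputable.
That is, its strict rational upper bounds can be enumerated, and so can its strict rational lower bounds.

A \emph{superloss process} under $\lambda$ is a function $L:\mathbf{Z}^*\to(-\infty,\infty]$
such that for all $\sigma$ and $x$ some $q\in[0,1]$ satisfies
\begin{equation}\label{eq:superloss}
  L(\sigma,x,y)\ge L(\sigma)+\lambda_y(q),\qquad y=0,1.
\end{equation}
The \emph{predictive complexity} $\K^\lambda$ is an upper semicomputable superloss process
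that is \emph{minimal}:
for every upper semicomputable superloss process $L$
there is a constant $c$ with $\K^\lambda\le L+c$.
It exists whenever $\lambda$ is computable and mixable (see \cite{K} and \cite{V15}, Section~3),
as the statements of both theorems presuppose.
Comparison with the algorithm that always predicts $1/2$ shows that $\K^\lambda$ is finite.

The \emph{randomness deficiency} of the data with respect to $F$ is
\[
  D_F^\lambda:=\Loss_F^\lambda-\K^\lambda.
\]
It is lower semicomputable,
and it is bounded below by minimality applied to $L=\Loss_F^\lambda$.
An infinite sequence $\zeta\in\mathbf{Z}^\infty$ with prefixes $\zeta^T$
is \emph{$\lambda$-random} for $F$ if $\sup_T D_F^\lambda(\zeta^T)<\infty$.
This is the formal meaning of ``$F$ is optimal on $\zeta$''.

\subsection*{Log Randomness and Supermartingales}

Fix $F$.
A function $S:\mathbf{Z}^*\to(-\infty,\infty]$ with $S(\Box)<\infty$ is a \emph{supermartingale} if
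\[
  \Expect_{F(\sigma,x)}S(\sigma,x,\cdot)\le S(\sigma)
  \qquad\text{for all $\sigma,x$.}
\]
The next lemma is classical (see, e.g., \cite{SUV});
it restates the minimality of $\K^\ell$.

\begin{lemma}\label{lem:log}
  If $S\ge0$ is a lower semicomputable supermartingale,
  then $\ln S\le D_F^\ell+c$ for some constant $c$.
\end{lemma}

\begin{proof}
  The product $Q:=S\exp(-\Loss_F^\ell)$ is lower semicomputable, and
  \[
    Q(\sigma,x,0)+Q(\sigma,x,1)\le Q(\sigma)\le Q(\Box)<\infty.
  \]
  So $-\ln Q$ is an upper semicomputable superloss process under $\ell$:
  in \eqref{eq:superloss} take $q:=Q(\sigma,x,1)/Q(\sigma)$, or any $q$ if $Q(\sigma)=0$.
  Hence $\K^\ell\le-\ln Q+c$.
  This is the claim where $\Loss_F^\ell$ is finite, and elsewhere $D_F^\ell=\infty$.
\end{proof}

\section{Fundamentality of the Log Loss Function}

No smoothness is assumed in this section.

\begin{theorem}[\cite{V15}, Theorem~1]\label{thm:main}
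  For every CPM loss function $\lambda$ and every prediction algorithm $F$,
  each sequence that is $\ell$-random for $F$ is $\lambda$-random for $F$.
\end{theorem}

According to \cite{V15}, a special case goes back to \cite{V01}, Proposition~16.

\begin{proof}
  Fix $\sigma$ and $x$, put $p:=F(\sigma,x)$,
  and let $q$ satisfy \eqref{eq:superloss} for $L=\K^\lambda$.
  Both losses $\lambda_y(q)$ are finite because $\K^\lambda$ is, and
  \begin{equation}\label{eq:step}
    D_F^\lambda(\sigma,x,y)\le D_F^\lambda(\sigma)+\lambda_y(p)-\lambda_y(q).
  \end{equation}
  Applying $\Expect_p$ and using \eqref{eq:proper}, we see that $D_F^\lambda$ is a supermartingale.
  It is lower semicomputable and bounded below,
  so Lemma~\ref{lem:log} applies to $D_F^\lambda+n$ for a large integer $n$
  and gives $\ln(D_F^\lambda+n)\le D_F^\ell+c$.
  Thus $D_F^\lambda$ is bounded along any sequence along which $D_F^\ell$ is.
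\end{proof}

Vovk supplements the theorem with a linear inequality.
Neither theorem depends on it here, but we prove it for completeness.

\begin{proposition}\label{prop:linear}
  Let $\lambda$ be computable, proper, and $\eta$-mixable, with $\eta$ computable.
  For each $F$ there is a constant $c$ such that $\eta D_F^\lambda\le D_F^\ell+c$.
\end{proposition}

\begin{proof}
  By Lemma~\ref{lem:log} it is enough that $\exp(\eta D_F^\lambda)$ be a supermartingale.
  By \eqref{eq:step} this reduces to $\Expect_p v\le1$, where $v:=e^{\eta(\lambda(p)-\lambda(q))}$.
  If $p\in\{0,1\}$, this holds because the only possible label has $\lambda_y(p)=0$.
  Otherwise, for $\epsilon\in(0,1)$, take $r$ from \eqref{eq:mixable}. Then
  \[
    \Expect_p\ln\bigl(1+\epsilon(v-1)\bigr)
    \le\eta\Expect_p\bigl(\lambda(p)-\lambda(r)\bigr)\le0.
  \]
  Divide by $\epsilon$ and let $\epsilon\to0$.
\end{proof}

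The inequality $\Expect_p v\le1$ is known (\cite{CV}, Lemma~3; \cite{CKZV}, Lemma~11),
and the derivation just given is the usual first-order argument for log-optimal portfolios \cite{BC}.

\section{Other Fundamental Loss Functions}

A CPM loss function $\lambda$ is \emph{fundamental}
if, for every $F$, $\lambda$-randomness implies randomness under all CPM loss functions.
Since $\ell$ is CPM, Theorem~\ref{thm:main} shows that this happens
exactly when $\lambda$-randomness always implies $\ell$-randomness.

From now on in this section $\lambda$ is CPMS.
For $p\in(0,1)$, the derivative of $q\mapsto\Expect_p\lambda(q)$ vanishes at its minimum $q=p$,
so we may define
\begin{equation}\label{eq:w}
  w(p):=(1-p)\lambda_0'(p)=-p\lambda_1'(p).
\end{equation}
Up to the factor $p(1-p)$, this is the weight function of \cite{SAM}.
For the log loss function, $w=1$.

\begin{theorem}[\cite{V15}, Theorem~2]\label{thm:criterion}
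  The fundamental CPMS loss functions are exactly those with $\inf_p w(p)>0$.
\end{theorem}

The two expressions in \eqref{eq:w} give the two forms of the criterion in \cite{V15}.
To prove sufficiency, we split $\lambda$ into a multiple of $\ell$ and a proper remainder.
We then follow $\K^\ell$ on the first part and $F$ on the second.

\begin{lemma}\label{lem:split}
  Suppose $w\ge a$ for a computable $a>0$.
  For each $F$ there is a constant $c$ such that $aD_F^\ell\le D_F^\lambda+c$.
\end{lemma}

\begin{proof}
  The derivative of $\lambda_0-\lambda_1$ is at least $a/(p(1-p))$,
  so this function maps $(0,1)$ onto $\mathbb{R}$.
  In particular, $\lambda_0(1)=\lambda_1(0)=\infty$,
  and $\lambda$ agrees with $\ell$ at $p\in\{0,1\}$.
  Put $\mu:=\lambda$ at these two points and $\mu:=\lambda-a\ell$ on $(0,1)$.
  For $p,r\in(0,1)$,
  \[
    \frac{d}{dp}\Expect_r\mu(p)=\bigl(w(p)-a\bigr)\frac{p-r}{p(1-p)},
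  \]
  and therefore $\Expect_r\mu(r)\le\Expect_r\mu(p)$.

  We claim that for all $p\in[0,1]$ and $q\in(0,1)$ there is $r$ with
  \begin{equation}\label{eq:sum}
    a\ell_y(q)+\mu_y(p)-\lambda_y(r)\ge0,\qquad y=0,1.
  \end{equation}
  For $p\in\{0,1\}$, where we read \eqref{eq:sum} as $a\ell_y(q)+\mu_y(p)\ge\lambda_y(r)$, take $r:=p$.
  Otherwise, use the surjectivity of $\lambda_0-\lambda_1$ to choose $r\in(0,1)$
  for which the left-hand side is the same for both labels.
  It then equals its own mean
  \[
    a\Expect_r\bigl(\ell(q)-\ell(r)\bigr)+\Expect_r\bigl(\mu(p)-\mu(r)\bigr),
  \]
  in which both terms are nonnegative.

  Now let $L:=a\K^\ell+\Loss_F^\mu$.
  As $\K^\ell$ is finite, it satisfies \eqref{eq:superloss} with $q\in(0,1)$,
  so by \eqref{eq:sum} $L$ is a superloss process under $\lambda$.
  We have $L=\Loss_F^\lambda-aD_F^\ell$ where $\Loss_F^\lambda$ is finite, and $L=\infty$ elsewhere.
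  Hence $L$ is upper semicomputable:
  subtract lower bounds on $aD_F^\ell$ from finite upper bounds on $\Loss_F^\lambda$.
  Minimality gives $\K^\lambda\le L+c$.
  This is the claim where $\Loss_F^\lambda$ is finite, and elsewhere $D_F^\lambda=\infty$.
\end{proof}

Choosing $r$ so as to equalize the two labels is the standard device behind Levin's lemma
in defensive forecasting (cf.\ \cite{CV}, Lemma~1).

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
  If $\inf w>0$, Lemma~\ref{lem:split} with a small rational $a$
  shows that $\lambda$-randomness implies $\ell$-randomness.

  Suppose $\inf w=0$.
  By smoothness, $w$ is positive on $(0,1)$,
  and the two formulas in \eqref{eq:w} extend it continuously to $[0,1]$.
  So $\lambda_0'(0)=0$ or $\lambda_1'(1)=0$.
  Exchanging the labels if necessary, assume the former;
  then $\lambda_0(p)=O(p^2)$ as $p\to0$.
  Let all labels in $\zeta$ be $0$, and let $F$ predict $1/(t+1)$ at step $t$.
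  Then
  \[
    \Loss_F^\lambda(\zeta^T)=\sum_{t=1}^T O(t^{-2})=O(1),
    \qquad
    \Loss_F^\ell(\zeta^T)=\sum_{t=1}^T\ln\frac{t+1}{t}=\ln(T+1).
  \]
  Since $\K^\lambda\ge\K^\lambda(\Box)$, the sequence $\zeta$ is $\lambda$-random for $F$.
  Comparison with the algorithm that always predicts $0$ shows that $\K^\ell(\zeta^T)$ is bounded above,
  so $\zeta$ is not $\ell$-random for $F$.
\end{proof}

The sequence of zeros is Vovk's.
His predictions depend on the order to which $\lambda_0$ vanishes,
with infinite order as a separate case, whereas $1/(t+1)$ serves in all cases.
His choice does give a faster rate:
if $\lambda_0(p)=O(p^k)$ with $k\ge2$, then for rational $\alpha\in(1/k,1)$
the predictions $(t+1)^{-\alpha}$ keep the first sum bounded
and make the second grow like $T^{1-\alpha}$.

The Brier and spherical loss functions have $w(p)=2p(1-p)$
and $w(p)=p(1-p)(p^2+(1-p)^2)^{-3/2}$, respectively, so neither is fundamental.
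Finally, chaining Proposition~\ref{prop:linear} with Lemma~\ref{lem:split}
gives the inequality of \cite{V15} between the deficiencies under two loss functions,
since the fundamentality constant defined there is $1/\inf w$.

\section{Questions and Answers}

\begin{Question}
  Where does the proof of Theorem~\ref{thm:main} use mixability?
\end{Question}
Only in the existence of $\K^\lambda$, without which the theorem cannot be stated.
The existence theorem involves neither propriety nor any comparison with log loss.
Once $\K^\lambda$ is given, the lower bound on $D_F^\lambda$ is part of its definition.

\begin{Question}
  Can the constant in Proposition~\ref{prop:linear} be made independent of $F$?
\end{Question}
No. The wording of the inequality in \cite{V15} suggests that it can,
but the constant produced by the proof there also depends on $F$.
Suppose that one $c$ served all $F$ for the Brier loss function $\lambda$, which is $2$-mixable.
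Given $\sigma$ of length $T$, choose an $F$ that predicts the labels of $\sigma$ with certainty.
Both losses of $F$ on $\sigma$ vanish, so
\[
  \K^\ell(\sigma)\le2\K^\lambda(\sigma)+c\le T/2+O(1),
\]
the last step by comparison with the constant prediction $1/2$.
But for fixed objects, the values of $e^{-\K^\ell}$ on the $2^T$ label sequences
sum to at most $e^{-\K^\ell(\Box)}$.
Hence some $\sigma$ has $\K^\ell(\sigma)\ge T\ln2-O(1)$,
a contradiction for large $T$.

\section{Conclusion}

The log loss function is fundamental because its randomness deficiency controls
every nonnegative lower semicomputable supermartingale,
and the deficiency under any CPM loss function is, up to an additive constant, such a supermartingale.
A CPMS loss function inherits this property
exactly when a positive multiple of log loss can be subtracted from it without destroying propriety.

\end{document}
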